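\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand\rmS{\mathrm{S}}
\newcommand\rmI{\mathrm{I}}
\newcommand\rmR{\mathrm{R}}
\newcommand\cH{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\title{Waning Immunity Can Force Equilibrium Vaccination to Switch Infinitely Often: a Mean Field Game Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the epidemic mean field game of Liu and Dayan{\i}kl{\i}, individuals choose socialization levels and vaccination rates, immunity is permanent, and equilibrium vaccination jumps at most once. We study this game with waning immunity and constant distancing guidelines. Consider one population with basic reproduction number above one and a stationary vaccination rate strictly between its bounds. This regime includes all small waning rates when the vaccine cost is below an explicit threshold. We prove that, from every non-stationary initial state with infection present, \emph{every} Nash equilibrium on every sufficiently long horizon switches between full and zero vaccination infinitely many times in bounded time. It then follows a singular arc, on which individuals are indifferent to vaccination. The ratio of successive on-off cycles converges to an explicit constant, which depends only on the vaccination rate at the start of the arc and is at least $(7+3\sqrt5)/2$. In this setting measurable equilibria exist, but none is bang-bang and none is c\`adl\`ag. For several populations, under proportionate mixing, a common recovery rate and a nondegeneracy condition, we prove the same switching law unless the arc begins exactly at a control bound. We exclude that exception near the stationary state, where the result also survives small changes of the contact matrix and recovery rates.
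\end{abstract}

\section{Introduction}
Protection against COVID-19 or influenza does not last, whether it comes from infection or from a vaccine. People therefore face the vaccination decision repeatedly. Each time, the benefit depends on future infection risk, and that risk depends on what everyone else decides. It is natural to ask what pattern of vaccine uptake results when all individuals anticipate this correctly.

For the Susceptible-Infected-Recovered (SIR) model with a linear vaccination cost, the answer is simple: vaccinate at the maximal rate until some date, and then stop. Doncel, Gast and Gaujal~\cite{DGG} proved this for one population. Liu and Dayan{\i}kl{\i}~\cite{LD} proved it for several populations whose members also choose how much to socialize. Both results assume permanent immunity, which is reasonable over the 80-day horizon studied in~\cite{LD}. Over longer horizons one might expect a finite number of vaccination rounds, or a recurring cycle.

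We add a single transition, from recovered to susceptible, to the baseline model of~\cite{LD}. In the regime of partial vaccination we find a different pattern. Equilibrium vaccination switches on and off infinitely often, the rounds shorten geometrically, and they end at a finite time. Afterwards individuals are exactly indifferent and vaccinate at an intermediate rate. If $\mu\in(0,1)$ is the rate at that time, the ratio of the length of one on-off cycle to the length of the next converges to the number $P(\mu)>1$ defined by
\begin{equation}\label{eq:ratio}
\frac{(\chi+1)(\chi^2-4)}{9(\chi+3)}=\frac{1}{\mu(1-\mu)},\qquad \chi=P(\mu)+\frac1{P(\mu)}.
\end{equation}
The left side is increasing for $\chi>2$ and equals $4$ at $\chi=7$. Hence $P(\mu)\ge(7+3\sqrt5)/2\approx6.854$, with equality only at $\mu=1/2$. The epidemiological and cost parameters affect the ratio only through $\mu$.

\subsection{Literature Review}
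\noindent\textbf{Strategic Vaccination and Waning Immunity.}
Geoffard and Philipson~\cite{GP} showed how demand that responds to prevalence obstructs eradication. Laguzet and Turinici~\cite{LT} studied the timing of vaccination as a Nash equilibrium in an SIR epidemic. The closest results to ours are the one-jump theorems of~\cite{DGG,LD}. When immunity is temporary, Salvarani and Turinici~\cite{ST} study the existence and computation of vaccination equilibria, and Doebeli and Vladimirsky~\cite{DV} compute equilibrium contact rates. Avery, Chen and McAdams~\cite{ACM} analyze steady states with both distancing and vaccination. Our question is how time-dependent equilibria approach such a state.
\vskip2mm

\noindent\textbf{Mean Field Games on Long Horizons.}
Convergence of mean field game (MFG) equilibria to a stationary state is usually obtained from a monotonicity condition, following Lasry and Lions~\cite{LL}; see~\cite{GMS} for finite state spaces. Here the interaction enters the transition rates, so that argument does not apply directly. We combine a variant of the Lasry--Lions duality computation with the logarithmic Lyapunov function familiar from epidemiology~\cite{KW}.
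\vskip2mm

\noindent\textbf{Switched Systems and Chattering.}
An accumulation of switching times is called \emph{chattering}. In optimal control it goes back to Fuller~\cite{Fuller}, and a general theory is given in~\cite{ZB}. For single-input optimal control problems, the control first appears in a derivative of even order of the switching function~\cite{KKM}; in Fuller's problem the order is four. In our game it is three. Relay systems of this order were studied by Anosov~\cite{Anosov}. The symmetric equation $f'''=\pm\operatorname{sign}f$, which is our limiting equation when $\mu=1/2$, also arises for thin films, and its self-similar oscillating solution is known from that literature; see~\cite{EGK} and~\cite[Proposition~3.1]{Gal}. Weighted homogeneous Lyapunov functions are a standard tool for finite-time convergence~\cite{BB}. We prove the asymmetric, variable-coefficient statements that the game requires.

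\subsection{Contributions and Paper Structure}
Our main result is Theorem~\ref{thm:main}. It concerns one population with constant guidelines and an endemic stationary state whose vaccination rate lies in $(0,1)$. For every non-stationary initial state with infection present and every sufficiently long horizon, all equilibria chatter with the ratio~\eqref{eq:ratio}. No uniqueness of equilibria is needed. It follows that the game then has no equilibrium among the c\`adl\`ag controls of~\cite{LD}. Corollary~\ref{cor:slow} shows that arbitrarily slow waning has this effect once the vaccine cost is below an explicit threshold. Theorem~\ref{thm:multi} and Corollary~\ref{cor:robust} give partial extensions to several populations, under proportionate or nearly proportionate mixing.

Section~\ref{sec:model} presents the model and proves the main theorem. Section~\ref{sec:multi} treats several populations. Section~\ref{sec:num} evaluates our formulas at the parameters of~\cite{LD}. The lemmas are proved in the Appendix.

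\section{Mean Field Game Model with Waning Immunity}\label{sec:model}
\subsection{Preliminaries}
Let $T>0$ be the horizon, $[K]=\{1,\dots,K\}$ and $a^+=\max\{a,0\}$. Set $\cH(a)=\{1\}$ for $a>0$, $\cH(a)=\{0\}$ for $a<0$, and $\cH(0)=[0,1]$. Differential equations are understood in the Carath\'eodory sense. We identify controls that agree almost everywhere, and we ignore their values in unoccupied states. Positive constants $c,C$ may change from line to line. The group index is dropped in computations that involve only one group.

\subsection{Mean Field Game Model and Equilibrium Notions}
Group $k\in[K]$ has mass $m^k$, with $\sum_km^k=1$. Its distribution over the states $\rmS,\rmI,\rmR$ is $p^k_t=(S^k_t,I^k_t,R^k_t)$, and $p_0^k=\pi_0^k$ is given. An individual observes her state $X_t$. She chooses socialization levels $\alpha_t^k(e)$, for $e\in\{\rmS,\rmI,\rmR\}$, and a vaccination rate $\nu^k_t$. These are measurable functions of time with values in $[0,1]$. Her transition rates are
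\[
\rmS\to\rmI:\ \beta^k\alpha^k_t(\rmS)Z_t^k,\qquad
\rmS\to\rmR:\ \kappa^k\nu_t^k,\qquad
\rmI\to\rmR:\ \gamma^k,\qquad
\rmR\to\rmS:\ \rho^k,
\]
where $Z^k_t=\sum_lw(k,l)\alpha^l_t(\rmI)I^l_tm^l$ and $w(k,l)\in[0,1]$. Given constant guidelines $\lambda^{k,e}\in(0,1]$, she minimizes
\begin{align*}
J^k=\mathbb E\int_0^T\Big[&\big(c^k_\lambda(\lambda^{k,\rmS}-\alpha^k_t(\rmS))^2+c^k_\nu\nu^k_t\big)\mathbf 1_{\{X_t=\rmS\}}\\
&+\big((\lambda^{k,\rmI}-\alpha^k_t(\rmI))^2+c^k_\rmI\big)\mathbf 1_{\{X_t=\rmI\}}
+(\lambda^{k,\rmR}-\alpha^k_t(\rmR))^2\mathbf 1_{\{X_t=\rmR\}}\Big]dt .
\end{align*}
All masses, rate parameters and cost coefficients are positive. Setting $\rho^k=0$ would give the baseline model of~\cite{LD} with constant guidelines.

\begin{define}
A control profile is a mean field Nash equilibrium (MFNE) if the control of each group $k$ minimizes $J^k$ when $Z^k$ is held fixed at the path generated by the profile.
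\end{define}

In~\cite{LD}, socialization is required to be continuous and vaccination to be c\`adl\`ag. Such controls are dense in $L^1$, and the cost is continuous in $L^1$. An equilibrium in that smaller class is therefore also an MFNE in our sense.

\subsection{Main Theoretical Results}
Write $\alpha^k=\alpha^k(\rmS)$, $\lambda^k=\lambda^{k,\rmS}$ and $\theta^k=c_\nu^k/\kappa^k$, and define
\[
H^k(z)=\min_{a\in[0,1]}\big\{c^k_\lambda(\lambda^k-a)^2+\beta^kaz\big\}.
\]
This function is $C^1$, concave and nondecreasing, with $H(0)=0$. Its derivative is $\beta$ times the minimizer, which equals $(\lambda-\beta z/(2c_\lambda))^+$ for $z\ge0$. Below, $x$ and $y$ are the values of being susceptible and infected, measured relative to the value of being recovered, and $D=y-x$.

\begin{theorem}[Characterization and existence]\label{thm:char}
A profile is an MFNE if and only if infected and recovered individuals follow their guidelines and, for every group,
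\begin{equation}\label{eq:fb}
\begin{aligned}
\dot S&=\rho(1-S-I)-\beta\alpha ZS-\kappa\nu S,&\qquad \dot I&=\beta\alpha ZS-\gamma I,\\
\dot x&=\rho x+\kappa(x-\theta)^+-H(ZD),& \dot y&=\gamma y+\rho x-c_\rmI,\\
\beta\alpha&=H'(ZD),& \nu&\in\cH(x-\theta),
\end{aligned}
\end{equation}
with $p_0=\pi_0$ and $x_T=y_T=0$. An MFNE exists for every $T$, and every MFNE satisfies
\begin{equation}\label{eq:tri}
0\le x\le y\le c_\rmI/\gamma .
\end{equation}
\end{theorem}

\begin{proof}
For a given $Z$, the backward equations are globally Lipschitz and have a unique solution. On the sides $x=0$, $D=0$ and $y=c_\rmI/\gamma$ of the triangle~\eqref{eq:tri}, we have $\dot x\le0$, $\dot D\le0$ and $\dot y\ge0$, respectively. So the triangle is invariant backward in time.

Put $\ell(\alpha',\nu')=c_\lambda(\lambda-\alpha')^2+c_\nu\nu'$ and
\[
G_t(\alpha',\nu')=\ell(\alpha',\nu')+\beta\alpha'ZD-\kappa\nu'x-H(ZD)+\kappa(x-\theta)^+ .
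\]
Then $G_t\ge0$, with equality exactly for the controls in the last line of~\eqref{eq:fb}. If an individual uses $(\alpha',\nu')$ and has distribution $(S',I',R')$, differentiation gives
\begin{equation}\label{eq:ver}
\frac{d}{dt}(xS'+yI')=\rho x-c_\rmI I'-S'\ell(\alpha',\nu')+S'G_t(\alpha',\nu').
\end{equation}
Her cost is therefore a constant, plus $\int_0^TS'G_t\,dt$, plus her guideline penalties in states $\rmI$ and $\rmR$. Since $S'_t>0$ for $t>0$, the characterization follows.

For existence, replace the rule for $\nu$ by $\nu=\min\{1,(x-\theta)^+/\varepsilon\}$. Solving backward and then forward defines a continuous map of $Z\in C([0,T];[0,1]^K)$ into an equi-Lipschitz subset of that space. Schauder's theorem gives a fixed point. As $\varepsilon\to0$ along a subsequence, $(p,x,y)$ converges uniformly and $\nu$ converges weakly-$*$. The limit solves~\eqref{eq:fb}.
\end{proof}

From now on, solutions of~\eqref{eq:fb} on any interval are understood to satisfy~\eqref{eq:tri}, with each $p^k$ in the probability simplex. We keep $K$ general in the preparatory results, since Section~\ref{sec:multi} uses them as well.

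\begin{assumption}\label{as:mix}
Mixing is proportionate, that is, $w(k,l)=\sigma^k\tilde\sigma^l$ with positive factors, and $\gamma^k=\gamma$ for all $k$. Normalize $\max_k\sigma^k=1$ and absorb $\sigma^k$ into $\beta^k$. All groups then face $Z=\sum_kn^kI^k$, where $n^k=\tilde\sigma^k\lambda^{k,\rmI}m^k$. We require
\[
Z_0>0,\qquad \mathcal R_0:=\gamma^{-1}\sum_kn^k\beta^k\lambda^k>1 .
\]
\end{assumption}

For $K=1$, this says only that infection is present and can spread. Under the assumption,
\begin{equation}\label{eq:Z}
\dot Z=\Big(\sum_kn^k\beta^k\alpha^kS^k-\gamma\Big)Z .
\end{equation}

\begin{lemma}[Stationary equilibrium]\label{lem:stat}
Under Assumption~\ref{as:mix}, system~\eqref{eq:fb} has a constant solution with $Z>0$. Its components $Z^*,x^{k*},y^{k*},\alpha^{k*}$ are unique, and $D^{k*}>0$.
\end{lemma}

\begin{assumption}[Nondegeneracy]\label{as:nd}
We have $\alpha^{k*}>0$ for all $k$, and $x^{k*}=\theta^k$ for at most one $k$.
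\end{assumption}

By~\eqref{eq:Z}, this is automatic when $K=1$. It makes $\nu^*$ and $p^*$ unique as well (see the proof of Lemma~\ref{lem:stat}). We write $Y=(S^k,I^k,x^k,y^k)_{k\in[K]}$ and denote its stationary value by $Y^*$.

The proof of the main theorem has a global part, which brings every equilibrium close to $Y^*$, and a local part, which analyzes the switching there. The global part rests on two lemmas.

\begin{lemma}[Loss of memory and persistence]\label{lem:mem}
Under Assumption~\ref{as:mix}, there are $c,C,\omega>0$, depending only on the model parameters, with the following properties.
\begin{enumerate}
\item[(i)] Let $(\bar x,\bar y)$ be a constant solution of the backward equations for a constant $\bar Z\in[0,1]$. Every solution of~\eqref{eq:fb} on $[t,b]$ satisfies
\[
|x_t-\bar x|+|y_t-\bar y|\le Ce^{-\omega(b-t)}+C\int_t^be^{-\omega(s-t)}|Z_s-\bar Z|\,ds .
\]
\item[(ii)] Every MFNE satisfies $Z_t\ge cZ_0$ on $[0,T]$.
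\end{enumerate}
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rig}
Let Assumptions~\ref{as:mix} and~\ref{as:nd} hold. Let $Y$ solve~\eqref{eq:fb} either on $\mathbb R$, or on $[0,\infty)$ with $p_0=p^*$. If $\inf_tZ_t>0$, then $Y\equiv Y^*$.
\end{lemma}

The proof of Lemma~\ref{lem:rig} compares the population with one individual who keeps using the stationary controls while facing the actual epidemic.

\begin{proposition}\label{prop:near}
Let Assumptions~\ref{as:mix} and~\ref{as:nd} hold, and let $\varepsilon,z_0>0$. There are $L,\delta>0$, independent of $T$, such that every MFNE with $Z_0\ge z_0$ satisfies $|Y_t-Y^*|\le\varepsilon$ on $[L,T-L]$. If $|\pi_0-p^*|\le\delta$, the same bound holds on $[0,T-L]$.
\end{proposition}

\begin{proof}
If the first claim fails, there are equilibria on horizons $T_i$ that violate the bound at times $s_i$, with $s_i\to\infty$ and $T_i-s_i\to\infty$. Shift time by $s_i$. The paths are bounded and equi-Lipschitz, so a subsequence converges locally uniformly, while the vaccination rates converge weakly-$*$. The limit solves~\eqref{eq:fb} on $\mathbb R$, and $\inf Z>0$ by Lemma~\ref{lem:mem}(ii). It differs from $Y^*$ at time zero, which contradicts Lemma~\ref{lem:rig}.

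If the second claim fails, we obtain violations with $\pi_0\to p^*$ and $T_i-s_i\to\infty$. By the first claim, the times $s_i$ are bounded. Passing to the limit without shifting contradicts the half-line case of Lemma~\ref{lem:rig}.
\end{proof}

We turn to the local part. Suppose that $0<\nu^{j*}<1$ for some group $j$, so that $x^{j*}=\theta^j$. Let $U$ be the open set of states in which $S^j>0$, $0<\alpha^k<\lambda^k$ for all $k$, and $x^k-\theta^k$ has its stationary sign for all $k\ne j$. Under Assumption~\ref{as:nd}, $Y^*\in U$. In $U$, system~\eqref{eq:fb} reads
\[
\dot Y=F_0(Y)+(x^j-\theta^j)^+F_1+\nu^jF_2(Y),\qquad
F_1=\kappa^j\partial_{x^j},\quad F_2=-\kappa^jS^j\partial_{S^j},
\]
where $F_0$ is a polynomial vector field. Using Lie derivatives, define
\[
\zeta_0=x^j-\theta^j,\qquad \zeta_1=F_0\zeta_0=\rho^jx^j-H^j(ZD^j),\qquad \zeta_2=F_0\zeta_1 .
\]
The first two functions do not depend on $S^j$. The third depends on it only through the term $-\beta^j\alpha^jD^j\dot Z$, with $\dot Z$ given by~\eqref{eq:Z}. Consequently,
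\begin{equation}\label{eq:relay}
\dot\zeta_0=\zeta_1+e_0\zeta_0,\qquad
\dot\zeta_1=\zeta_2+e_1\zeta_0,\qquad
\dot\zeta_2=B(\nu-\mu),\qquad \nu\in\cH(\zeta_0).
\end{equation}
Here $\nu=\nu^j$, the coefficients $e_i=\mathbf 1_{\{\zeta_0>0\}}F_1\zeta_i$ are locally bounded, and
\[
B=F_2\zeta_2=\kappa^jn^j(\beta^j\alpha^j)^2D^jZS^j>0,\qquad
\mu=-\frac{F_0\zeta_2+\zeta_0^+F_1\zeta_2}{B}
\]
are continuous on $U$. On any interval where $Y\in U$ and $\zeta_0\equiv0$, we have $\zeta\equiv0$ and $\nu^j=\mu(Y)$. In particular, $\zeta(Y^*)=0$ and $\mu(Y^*)=\nu^{j*}$.

The three integrations in~\eqref{eq:relay} have a direct meaning. Vaccination changes the number of susceptibles, susceptibles change the growth of infection, and infection changes the value of being protected.

\begin{lemma}[Third-order relay]\label{lem:relay}
For every $M\ge2$ there is $\varepsilon>0$ with the following property. Let $\zeta$ solve~\eqref{eq:relay} on $[a,b]$ with $|\zeta|\le\varepsilon$. Assume that $e_0,e_1$ are measurable, that $B,\mu$ are continuous in time, and that
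\[
|e_0|,|e_1|\le M,\qquad M^{-1}\le B\le M,\qquad M^{-1}\le\mu\le1-M^{-1}.
\]
\begin{enumerate}
\item[(i)] If $b-a>2$, then $\zeta\equiv0$ on $[a+1,b-1]$.
\item[(ii)] Suppose that $t_*\in(a,b]$, that $\zeta(t_*)=0$, and that $\zeta_0$ vanishes identically on no interval $[t,t_*]$ with $t<t_*$. Then the zeros of $\zeta_0$ in $(a,t_*)$ form an infinite sequence $t_i\uparrow t_*$, the sign of $\zeta_0$ changes at each of them, and
\[
\frac{t_{i+1}-t_i}{t_{i+3}-t_{i+2}}\longrightarrow P(\mu(t_*)).
\]
\end{enumerate}
\end{lemma}

Part (i) turns closeness to the stationary state into exact indifference.

\begin{proposition}[Singular arc]\label{prop:arc}
Let Assumptions~\ref{as:mix} and~\ref{as:nd} hold, with $0<\nu^{j*}<1$. There is $L$, independent of $T$, such that every MFNE with $T>2L$ satisfies
\[
Y_t\in U,\qquad x^j_t=\theta^j,\qquad \nu^j_t=\mu(Y_t)\in(0,1)\qquad\text{on }[L,T-L].
\]
Let $[t_*,T-L]$ be the largest interval ending at $T-L$ on which $x^j=\theta^j$. On this interval, with $\eta=y^j-y^{j*}$,
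\begin{equation}\label{eq:arc}
\dot\eta=\gamma\eta,\qquad |\eta_t|\le\tfrac12D^{j*}e^{-\gamma(T-L-t)},\qquad
Z=\frac{Z^*D^{j*}}{D^{j*}+\eta},\qquad \alpha^j=\alpha^{j*}.
\end{equation}
\end{proposition}

\begin{proof}
Choose a ball around $Y^*$, contained in $U$, on which the bounds of Lemma~\ref{lem:relay} hold and $|\eta|\le D^{j*}/2$. By Proposition~\ref{prop:near}, $Y$ stays in this ball on $[L-1,T-L+1]$ for a suitable $L$. Lemma~\ref{lem:relay}(i) gives the first assertion.

While $x^j=\theta^j$, the equation for $y^j$ gives $\dot\eta=\gamma\eta$, and hence the bound on $\eta$. The equation for $x^j$ gives $H^j(ZD^j)=\rho^j\theta^j=H^j(Z^*D^{j*})$. The function $H^j$ is nondecreasing and has positive derivative at $Z^*D^{j*}$. Thus $ZD^j=Z^*D^{j*}$, which yields the last two identities.
\end{proof}

We can now prove the main result.

\begin{theorem}[Every long-horizon equilibrium chatters]\label{thm:main}
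Let $K=1$, $\mathcal R_0>1$ and $0<\nu^*<1$. Let $I_0>0$ and $\pi_0\neq p^*$. There are $L,C,T_0>0$, depending only on the parameters and on $\pi_0$, such that for $T\ge T_0$ every MFNE has a time $t_*\in(0,L]$ with the following properties.
\begin{enumerate}
\item[(i)] There are times $t_1<t_2<\cdots$ increasing to $t_*$ such that, on $(t_i,t_{i+1})$,
\[
x>\theta\text{ and }\nu=1\quad\text{for odd }i,\qquad
x<\theta\text{ and }\nu=0\quad\text{for even }i.
\]
\item[(ii)] On $[t_*,T-L]$ we have $x=\theta$ and $\alpha=\alpha^*$, the rate $\nu$ is continuous with values in $(0,1)$, and
\[
|p_t-p^*|+|\nu_t-\nu^*|\le Ce^{-\gamma(T-t)}.
\]
\item[(iii)] With $P$ defined by~\eqref{eq:ratio},
\[
\lim_{i\to\infty}\frac{t_{i+1}-t_i}{t_{i+3}-t_{i+2}}=P(\nu_{t_*+}).
\]
\end{enumerate}
In particular, for $T\ge T_0$ no equilibrium vaccination rate is bang-bang, c\`adl\`ag, or of bounded variation.
\end{theorem}

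\begin{proof}
Both assumptions hold, so we may take $L$ and $t_*\in[0,L]$ from Proposition~\ref{prop:arc}. On $[t_*,T-L]$, equations~\eqref{eq:Z} and~\eqref{eq:arc} give
\[
n\beta\alpha^*S-\gamma=\dot Z/Z=-\gamma\eta/(D^*+\eta).
\]
Together with $Z=nI$ and the equation for $S$, this yields
\[
(S,I)=\frac{D^*}{D^*+\eta}\,(S^*,I^*),\qquad
\kappa(\nu-\nu^*)=\frac{\rho\,\eta}{S^*D^*}+\frac{(\gamma+\beta\alpha^*Z^*)\,\eta}{D^*+\eta}.
\]
The continuity of $\nu$ and the estimate in (ii) now follow from~\eqref{eq:arc}.

If $t_*=0$, the estimate gives $|\pi_0-p^*|\le Ce^{-\gamma T}$, which is false for large $T$. Hence $t_*>0$. For large $T$, the same bounds show that $Y\in U$ and $\nu\in(0,1)$ on $[t_*,L]$. With Proposition~\ref{prop:arc}, this proves (ii). It also shows that $\zeta(t_*)=0$ and $\mu(Y_{t_*})=\nu_{t_*+}\in(0,1)$.

By continuity, the bounds of Lemma~\ref{lem:relay} hold on some interval $[a,t_*]$ with $a<t_*$. By the definition of $t_*$, the function $\zeta_0=x-\theta$ vanishes identically on no interval ending at $t_*$. Lemma~\ref{lem:relay}(ii) gives (i) and (iii), after the first zero is discarded if necessary.

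Finally, (ii) excludes bang-bang rates, and by (i) no version of $\nu$ has a left limit at $t_*$.
\end{proof}

Between consecutive switches, individuals strictly prefer the action they take. The switching is therefore not caused by a tie-breaking rule. The hypothesis $0<\nu^*<1$ can be checked explicitly.

\begin{corollary}[Slow waning]\label{cor:slow}
Let $K=1$, $\mathcal R_0>1$ and
\[
\frac{c_\nu}{\kappa}<\Big(1-\frac1{\mathcal R_0}\Big)\frac{c_\rmI}{\gamma}.
\]
Then $0<\nu^*<1$ for all sufficiently small $\rho>0$. For these $\rho$, Theorem~\ref{thm:main} applies to every $\pi_0\ne p^*$ with $I_0>0$.
\end{corollary}

\begin{proof}
For $z\ge0$ we have $H(z)=c_\lambda(\lambda^2-\alpha^2)$, where $\alpha$ is the minimizer. Setting $x^*=\theta$ in the stationary equations therefore gives
\begin{equation}\label{eq:explicit}
\begin{gathered}
\alpha^*=\sqrt{\lambda^2-\rho\theta/c_\lambda},\qquad
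D^*=\frac{c_\rmI-(\gamma+\rho)\theta}{\gamma},\qquad
Z^*=\frac{2c_\lambda(\lambda-\alpha^*)}{\beta D^*},\\
S^*=\frac{\gamma}{n\beta\alpha^*},\qquad I^*=\frac{Z^*}{n},\qquad
\nu^*=\frac{\rho(1-S^*)-(\gamma+\rho)I^*}{\kappa S^*}.
\end{gathered}
\end{equation}
These formulas define the stationary equilibrium whenever $\alpha^*>0$, $D^*>0$ and $\nu^*\in(0,1)$. As $\rho\to0$, the first two conditions hold, and
$\kappa\nu^*/\rho\to\mathcal R_0-c_\rmI/(c_\rmI-\gamma\theta)>0$.
\end{proof}

\section{Model with Several Populations}\label{sec:multi}
With several groups, Proposition~\ref{prop:arc} already rules out bang-bang equilibria on long horizons under its hypotheses. There is one new difficulty. The other groups may still be far from their stationary distributions at time $t_*$, so the singular rate may begin at a control bound.

\begin{theorem}\label{thm:multi}
Let Assumptions~\ref{as:mix} and~\ref{as:nd} hold, with $0<\nu^{j*}<1$ and $Z_0\ne Z^*$. For all sufficiently large $T$ and every MFNE, the time $t_*$ of Proposition~\ref{prop:arc} is positive and $\nu^j$ is continuous on $[t_*,T-L]$. Moreover, either $\nu^j_{t_*+}\in\{0,1\}$, or group $j$ satisfies (i) and (iii) of Theorem~\ref{thm:main}. The first alternative does not occur if $\pi_0$ is sufficiently close to $p^*$.
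\end{theorem}

\begin{proof}
By~\eqref{eq:arc}, $|Z_t-Z^*|\le Ce^{-\gamma(T-t)}$ on $[t_*,T-L]$. Since $Z_0\ne Z^*$, we have $t_*>0$ for large $T$, and so $S^j>0$ on this interval. Apply Lemma~\ref{lem:mem}(i) with $\bar Z=Z^*$ and $b=T-L$. It shows that $(x^k,y^k)\to(x^{k*},y^{k*})$ as $T\to\infty$, uniformly on $[t_*,L]$ and over all equilibria. Hence, for large $T$, we have $Y\in U$ on the whole arc, and $\nu^j=\mu(Y)$ is continuous there.

If $\mu(Y_{t_*})\in(0,1)$, Lemma~\ref{lem:relay}(ii) applies on a short interval ending at $t_*$, as before. If $\pi_0$ is close to $p^*$, then $Y_{t_*}$ is close to $Y^*$ by Proposition~\ref{prop:near}, so $\mu(Y_{t_*})\in(0,1)$.
\end{proof}

The hypotheses can be met for every $K$. Start from one population with $0<\nu^*<1$, and split off $K-1$ small groups that differ only in having higher vaccination costs. The values $Z^*$ and $\alpha^*$ are unchanged, the new groups strictly prefer not to vaccinate, and the rate of the original group stays in $(0,1)$.

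Near the stationary state, the mixing need not be exactly proportionate.

\begin{corollary}\label{cor:robust}
Fix a model satisfying Assumptions~\ref{as:mix} and~\ref{as:nd}, with $0<\nu^{j*}<1$. There is $\delta>0$ with the following property. Change the entries $w(k,l)$ and the rates $\gamma^k$ by at most $\delta$. Then, for all $\pi_0$ within $\delta$ of $p^*$ and outside one hyperplane, and for all sufficiently large $T$, group $j$ satisfies (i) and (iii) of Theorem~\ref{thm:main} in every MFNE, for some $t_*>0$.
\end{corollary}

\begin{proof}
Keep the normalization and the aggregate $Z=\sum_kn^kI^k$ of the original model. In the perturbed model $Z^k=(1+O(\delta))Z$, and~\eqref{eq:Z} holds up to an error $O(\delta)Z$. The proof of Lemma~\ref{lem:mem}(ii) has a strict margin in~\eqref{eq:margin}, so it applies uniformly for small $\delta$. In the proof of Proposition~\ref{prop:near} we may now let $\delta\to0$ along the sequence, since the limits solve the original system. Thus, for small $\delta$ and large $L$, every equilibrium stays in a prescribed ball around $Y^*$ on $[0,T-L]$.

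The derivation of~\eqref{eq:relay} holds with $Z^j$ in place of $Z$ and with $B=F_2\zeta_2$. The functions $\zeta,B,\mu$ depend continuously on the state and the parameters. So Lemma~\ref{lem:relay} applies on $[0,T-L]$ and gives $x^j=\theta^j$ on $[1,T-L-1]$. If this identity extends to time zero, the computation behind~\eqref{eq:arc} gives
\[
Z_0^j\,\frac{c_\rmI^j-(\gamma^j+\rho^j)\theta^j}{\gamma^j}=Z^*D^{j*}+O(e^{-\gamma^jT}),
\]
where starred quantities refer to the original model. Outside one hyperplane of initial distributions, this fails for large $T$. Lemma~\ref{lem:relay}(ii) then completes the proof.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
We evaluate~\eqref{eq:explicit} and~\eqref{eq:ratio} at the single-population parameters of~\cite{LD}: $\beta=0.4$, $\gamma=1/7$, $\kappa=0.005$, $c_\lambda=c_\rmI=1$, $c_\nu=0.001$, and all guidelines equal to $0.9$. We take $w=1$, so $\mathcal R_0=2.268$. Table~\ref{tab} shows that Theorem~\ref{thm:main} applies when immunity lasts one, two or five years on average. By (ii) and (iii) of the theorem, $P(\nu^*)$ is the limit of the cycle ratio as $T\to\infty$.

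\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$1/\rho$ (days) & $S^*$ & $I^*$ & $\nu^*$ & $P(\nu^*)$\\
\midrule
365 & 0.441 & $2.5\times10^{-4}$ & 0.678 & 7.3\\
730 & 0.441 & $1.2\times10^{-4}$ & 0.339 & 7.2\\
1825 & 0.441 & $5.0\times10^{-5}$ & 0.136 & 9.6\\
\bottomrule
\end{tabular}
\caption{Stationary equilibrium and cycle ratio, from the closed formulas.}
\label{tab}
\end{table}

The singular arc also affects policy. In~\eqref{eq:explicit}, $Z^*$ does not depend on $\lambda^\rmI$, so $I^*$ is proportional to $1/\lambda^\rmI$ as long as $0<\nu^*<1$. With one year of immunity, tightening $\lambda^\rmI$ from $0.9$ to $0.6$ lowers $\nu^*$ to $0.264$ and raises $I^*$ by half. Crowding out of this kind is known for steady states~\cite{ACM}. By Theorem~\ref{thm:main}(ii), it governs every long-horizon equilibrium of this example, away from the two ends of the horizon. It contrasts with the benefit of quarantine early in an outbreak reported in~\cite{LD}.

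\section{Conclusion}
The one-jump structure of equilibrium vaccination depends on permanent immunity. For one population with constant guidelines and partial stationary vaccination, waning immunity forces every long-horizon equilibrium from a non-stationary infected state through infinitely many vaccination rounds in bounded time. Their lengths obey~\eqref{eq:ratio}. An existence theory for such games must therefore admit controls without one-sided limits, and numerical methods should allow intermediate rates at indifference.

Our constants $L$ and $T_0$ come from compactness and are not explicit. For several populations, we have not determined how often the singular arc begins at a control bound, or what happens far from proportionate mixing.

\appendix
\section*{Appendix}

\section*{Proof of Lemma~\ref{lem:stat}}
Fix a constant $Z>0$. The stationary backward equations are
\[
D=\frac{c_\rmI-(\gamma+\rho)x}{\gamma},\qquad \rho x+\kappa(x-\theta)^+=H(ZD).
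\]
In the second equation, the left side is strictly increasing in $x$ and the right side is nonincreasing. There is thus a unique solution. It lies in $(0,c_\rmI/(\gamma+\rho))$, so $D>0$, and it is continuous in $Z$. The stationary forward equations give
\[
\beta\alpha S=\frac{\beta\alpha}{1+\kappa\nu/\rho+\beta\alpha Z(1/\gamma+1/\rho)}=:\Lambda,\qquad \nu\in\cH(x-\theta).
\]
The remaining condition $Z=\sum_kn^kI^k$ is equivalent to $\sum_kn^k\Lambda^k=\gamma$. As a function of $Z$, this sum is a bounded, interval-valued map with closed graph. It tends to $\gamma\mathcal R_0$ as $Z\to0$ and to $0$ as $Z\to\infty$. Hence it takes the value $\gamma$.

Now let $Z_1<Z_2$. If $Z_1D_1\ge Z_2D_2$, then $x_1\ge x_2$ and so $D_1\le D_2$, a contradiction. Therefore $Z_1D_1<Z_2D_2$ and $\alpha_1\ge\alpha_2$. If $\alpha_2>0$, then $H(Z_1D_1)<H(Z_2D_2)$. In that case $x_1<x_2$, $\nu_1\le\nu_2$ and $\Lambda_1>\Lambda_2$. If $\alpha_2=0$, then $\Lambda_1\ge0=\Lambda_2$. So the sum equals $\gamma$ for only one $Z$.

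Under Assumption~\ref{as:nd}, the rule for $\nu$ determines all but at most one of the rates $\nu^{k*}$. The equation $\sum_kn^k\Lambda^k=\gamma$ determines the last one. \qed

\section*{Proof of Lemma~\ref{lem:mem}}
\noindent\textbf{Step 1: Uniform mixing.}
Consider the three-state chain with any measurable infection rate $f_t\in[0,\beta]$ and vaccination rate $v_t\in[0,\kappa]$. Since $\gamma,\rho>0$ and the exit rate from $\rmS$ is bounded, the chain is in $\rmS$ after one unit of time with probability at least some $c>0$, from any starting state. Differences of distributions therefore contract by a factor $1-c$ per unit of time. Equivalently, the propagator from time $s$ to time $t\ge s$ of
\[
\mathsf A_t=\begin{pmatrix}-(\rho+f_t+v_t)&-\rho\\ f_t&-\gamma\end{pmatrix}
\]
has norm at most $Ce^{-\omega(t-s)}$.

\medskip\noindent\textbf{Step 2: Proof of (i).}
The vector $\Delta=(x-\bar x,y-\bar y)^\top$ satisfies
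\[
\dot\Delta=-\mathsf A_t^\top\Delta-\big(H(Z\bar D)-H(\bar Z\bar D),\,0\big)^\top .
\]
Here $f_t\in[0,\beta]$ and $v_t\in[0,\kappa]$ are difference quotients of $D\mapsto H(Z_tD)$ and $x\mapsto\kappa(x-\theta)^+$. Variation of constants backward from $b$ gives (i).

\medskip\noindent\textbf{Step 3: Proof of (ii).}
We choose $\varepsilon\in(0,1)$ small and $L_0$ large. Suppose that $Z\le\varepsilon$ on $[a,b]$. Apply (i) with $\bar Z=0$ and $(\bar x,\bar y)=(0,c_\rmI/\gamma)$. It gives $x\le C(e^{-\omega L_0}+\varepsilon)<\theta$ on $[a,b-L_0]$, so no group vaccinates there. By Step~1 and variation of constants, $1-S\le C(e^{-\omega L_0}+\varepsilon)$ on $[a+L_0,b-L_0]$. Also $\alpha\ge\lambda-C\varepsilon$ by~\eqref{eq:tri}. On that interval we thus have
\begin{equation}\label{eq:margin}
\sum_kn^k\beta^k\alpha^kS^k\ge\gamma(1+\mathcal R_0)/2>\gamma,
\end{equation}
so $Z$ increases. Since $\dot Z\ge-\gamma Z$ at all times, $Z_b\ge e^{-2\gamma L_0}Z_a$.

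If $Z_t<\varepsilon$, apply this to the largest interval $[a,t]$ on which $Z\le\varepsilon$. We obtain $Z_t\ge e^{-2\gamma L_0}\min\{\varepsilon,Z_0\}$ for all $t$. As $Z_0\le1$, this proves (ii). \qed

\section*{Proof of Lemma~\ref{lem:rig}}
\noindent\textbf{Step 0: The comparison individual.}
For each group, let $(\tilde S,\tilde I,\tilde R)$ be the distribution of an individual who uses $(\alpha^*,\nu^*)$ against the actual path $Z$. Let $h$ solve $\dot h=(\gamma+\rho)(\tilde S-h)$. On the half-line, start these from $p^*$ and $S^*$. On $\mathbb R$, start them from these values at times tending to $-\infty$, and take a locally uniform subsequential limit. By Step~1 of the previous proof, $\tilde S$ and $h$ stay in $[c,1]$ for some $c>0$.

Define the affine function
\[
\phi(s)=\frac{\gamma(1-s)+\kappa\nu^*s}{\gamma+\rho},
\]
which is nonnegative on $[0,1]$. We have $\dot{\tilde R}=(\gamma+\rho)(\phi(\tilde S)-\tilde R)$ and $R^*=\phi(S^*)$. Hence $\tilde R=\phi(h)$.

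\medskip\noindent\textbf{Step 1: Optimality.}
Let $G^*\ge0$ be the function $G_t$ evaluated at the stationary state. For any individual facing the path $Z$, the computation behind~\eqref{eq:ver} gives
\[
\frac{d}{dt}(x^*S'+y^*I')=\rho x^*-c_\rmI I'-S'\ell(\alpha',\nu')+S'G^*(\alpha',\nu')+D^*\beta\alpha'S'(Z-Z^*).
\]
Subtract this from~\eqref{eq:ver}, once for the population and once for the comparison individual. Note that $G_t(\alpha,\nu)=0=G^*(\alpha^*,\nu^*)$. For
\[
Q=(x-x^*)(S-\tilde S)+(y-y^*)(I-\tilde I)
\]
we obtain
\[
\dot Q=-SG^*(\alpha,\nu)-\tilde SG_t(\alpha^*,\nu^*)-D^*\beta(\alpha S-\alpha^*\tilde S)(Z-Z^*).
\]
Therefore
\begin{equation}\label{eq:A}
\beta(\alpha S-\alpha^*\tilde S)(Z-Z^*)\le-\dot Q/D^*.
\end{equation}

\medskip\noindent\textbf{Step 2: Dissipation for the comparison individual.}
The equation for $\tilde S$ can be written as
\begin{equation}\label{eq:tS}
\beta\alpha^*(Z-Z^*)=-\frac{\dot{\tilde S}}{\tilde S}+\rho\Big(\frac{\phi(h)}{\tilde S}-\frac{\phi(S^*)}{S^*}\Big).
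\end{equation}
Since $\phi(h)\ge0$, the function $s\mapsto(s-S^*)\big(\phi(h)/s-\phi(S^*)/S^*\big)$ is concave on $(0,\infty)$. Its value at $s=h$ is
\[
-\frac{\gamma}{\gamma+\rho}\,\frac{(h-S^*)^2}{hS^*}\le-\frac{\gamma}{\gamma+\rho}(h-S^*)^2,
\]
and its slope there is $\psi(h):=\phi(h)S^*/h^2-\phi(S^*)/S^*$. Multiply~\eqref{eq:tS} by $\tilde S-S^*$, bound the concave function by its tangent at $h$, and use $\tilde S-h=\dot h/(\gamma+\rho)$. This gives
\begin{equation}\label{eq:B}
\beta\alpha^*(\tilde S-S^*)(Z-Z^*)\le-\dot\Psi-\frac{\gamma\rho}{\gamma+\rho}(h-S^*)^2,
\end{equation}
where
\[
\Psi=\tilde S-S^*-S^*\log\frac{\tilde S}{S^*}-\frac{\rho}{\gamma+\rho}\int_{S^*}^h\psi(s)\,ds .
\]

\medskip\noindent\textbf{Step 3: Summation over the groups.}
By~\eqref{eq:Z},
\[
\frac{d}{dt}\Big(Z-Z^*-Z^*\log\frac Z{Z^*}\Big)=\sum_kn^k\beta^k(\alpha^kS^k-\alpha^{k*}S^{k*})(Z-Z^*).
\]
By~\eqref{eq:A} and~\eqref{eq:B}, the function
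\[
\mathcal V=Z-Z^*-Z^*\log\frac Z{Z^*}+\sum_kn^k\Big(\frac{Q^k}{D^{k*}}+\Psi^k\Big)
\]
satisfies $\dot{\mathcal V}\le-c\sum_k(h^k-S^{k*})^2$. It is bounded, because $\inf Z>0$. Hence each $h^k-S^{k*}$ is square integrable. Being Lipschitz, it tends to zero as $|t|\to\infty$.

The functions $\dot h$ and $\dot{\tilde S}$ are Lipschitz as well, and a convergent function with a Lipschitz derivative has derivative tending to zero. We obtain in turn $\dot h\to0$, $\tilde S\to S^*$ and $\dot{\tilde S}\to0$. Then $Z\to Z^*$ by~\eqref{eq:tS}, and $(x,y)\to(x^*,y^*)$ by Lemma~\ref{lem:mem}(i) with $b\to\infty$. Thus $\mathcal V\to0$ as $|t|\to\infty$. On the half-line we also have $\mathcal V_0=0$. In both cases monotonicity forces $\mathcal V\equiv0$.

It follows that $h\equiv\tilde S\equiv S^*$. Hence $Z\equiv Z^*$ by~\eqref{eq:tS}, and $(x,y)\equiv(x^*,y^*)$ by Lemma~\ref{lem:mem}(i). Every group with $x^{k*}\ne\theta^k$ then uses its stationary controls. For such a group, $p^k\equiv p^{k*}$ by uniform mixing or by the initial condition. If one group $j$ remains, then $\dot Z=0$ and $\alpha^{j*}>0$ give $S^j\equiv S^{j*}$. Finally, $\dot I^j=-\gamma(I^j-I^{j*})$, so $I^j\equiv I^{j*}$ by boundedness or by the initial condition. \qed

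\section*{Proof of Lemma~\ref{lem:relay}}
Constants in this proof depend only on $M$.

\medskip\noindent\textbf{Step 1: A homogeneous Lyapunov function.}
Let $N=(\zeta_0^4+\zeta_1^6+\zeta_2^{12})^{1/12}$, and take $\varepsilon$ small enough that $N\le1$. We have $|\zeta_0|\le N^3$, $|\zeta_1|\le N^2$ and $|\zeta_2|\le N$. By~\eqref{eq:relay}, $|\frac d{dt}N^{12}|\le CN^{11}$, so $N$ is Lipschitz with $|\dot N|\le C$.

The rule for $\nu$ gives $\zeta_0B(\nu-\mu)\ge M^{-2}|\zeta_0|$. For small $\varepsilon$, it follows that
\[
\frac d{dt}\big(\zeta_0\zeta_2-\tfrac12\zeta_1^2\big)
=\zeta_0\big(B(\nu-\mu)+e_0\zeta_2-e_1\zeta_1\big)\ge\frac{|\zeta_0|}{2M^2}.
\]
Where $N>0$, we also have
\[
\frac d{dt}\frac{\zeta_0\zeta_1}{N}\ge\frac{\zeta_1^2}{N}-C|\zeta_0|,\qquad
\frac d{dt}(\zeta_1\zeta_2N)\ge\zeta_2^2N-C|\zeta_0|-C|\zeta_1|N .
\]
For a small $\delta>0$, set
\[
W=\zeta_0\zeta_2-\tfrac12\zeta_1^2+\delta\,\frac{\zeta_0\zeta_1}{N}+\delta^2\zeta_1\zeta_2N,
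\]
with $W=0$ where $N=0$. Then $|W|\le CN^4$. The function $W$ is continuous and has bounded derivative on $\{N>0\}$, so it is Lipschitz.

Young's inequality gives $C\delta^2|\zeta_1|N\le\frac\delta2\zeta_1^2/N+C'\delta^3N^3$. The definition of $N$ gives $|\zeta_0|+\zeta_1^2/N+\zeta_2^2N\ge N^3$. Fixing $\delta$ small enough, we conclude that almost everywhere
\begin{equation}\label{eq:W}
\dot W\ge\tfrac12\delta^2N^3\ge c|W|^{3/4}.
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of (i).}
Let $t\in[a+1,b-1]$. If $W(t)>0$, then~\eqref{eq:W} gives $W(t+1)\ge(c/4)^4$. If $W(t)<0$, it gives $W(t-1)\le-(c/4)^4$. Both are impossible for small $\varepsilon$. So $W\equiv0$ on this interval, and $N\equiv0$ there by~\eqref{eq:W}.

\medskip\noindent\textbf{Step 3: Infinitely many switches.}
Assume the hypotheses of (ii), and put $d=t_*-t$. We have $W(t)<0$ for $t<t_*$, since otherwise~\eqref{eq:W} would force $N\equiv0$ on $[t,t_*]$. Integrating~\eqref{eq:W} and using $|\dot N|\le C$, we get
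\[
|W|\ge cd^4,\qquad N\le Cd.
\]
At a zero of $\zeta_0$ we have $|W|\le CN^2|\zeta_1|$, and therefore
\begin{equation}\label{eq:simple}
|\zeta_1|\ge cd^2 .
\end{equation}
So the zeros before $t_*$ are isolated, and the sign changes at each of them.

Let $\mu_*=\mu(t_*)$, $B_+=B(t_*)(1-\mu_*)$ and $B_-=B(t_*)\mu_*$. Where $\zeta_0$ has sign $\varsigma$, system~\eqref{eq:relay} gives, as $d\to0$,
\begin{equation}\label{eq:approx}
\dot\zeta_0=\zeta_1+O(d^3),\qquad \dot\zeta_1=\zeta_2+O(d^3),\qquad \varsigma\dot\zeta_2=B_\varsigma+o(1).
\end{equation}
If the sign were constant just before $t_*$, three integrations from $t_*$ would give $\varsigma\zeta_0=-(B_\varsigma+o(1))d^3/6<0$, a contradiction. Hence the zeros form an infinite sequence $t_i\uparrow t_*$.

\medskip\noindent\textbf{Step 4: Convergence of the ratios.}
Let $\varsigma_i$ be the sign of $\zeta_0$ on $(t_i,t_{i+1})$, and set
\[
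\tau_i=t_{i+1}-t_i,\quad d_i=t_*-t_i,\quad B_i=B_{\varsigma_i},\quad
V_i=\varsigma_i\zeta_1(t_i)>0,\quad A_i=-\varsigma_i\zeta_2(t_i).
\]
Integrate~\eqref{eq:approx} over $[t_i,t_{i+1}]$, and divide the equation for $\zeta_0$ by $\tau_i$. This gives
\begin{gather*}
A_i+A_{i+1}=B_i\tau_i+o(d_i),\\
-V_{i+1}=V_i-A_i\tau_i+\tfrac12B_i\tau_i^2+o(d_i^2),\qquad
0=V_i-\tfrac12A_i\tau_i+\tfrac16B_i\tau_i^2+o(d_i^2).
\end{gather*}
Consequently,
\begin{equation}\label{eq:rec}
6V_i=\tau_i(2A_i-A_{i+1})+o(d_i^2),\qquad
6V_{i+1}=\tau_i(A_i-2A_{i+1})+o(d_i^2).
\end{equation}

We check that these quantities do not degenerate for large $i$. We know that $|A_i|\le Cd_i$ and, by~\eqref{eq:simple}, that $cd_i^2\le V_i\le Cd_i^2$. The first equation in~\eqref{eq:rec} gives $\tau_i\ge cd_i$. Next, $6V_{i+1}+3\tau_iA_{i+1}=B_i\tau_i^2+o(d_i^2)$, and the left side is at most $Cd_id_{i+1}$. Hence $d_{i+1}\ge cd_i$. The second equation in~\eqref{eq:rec} now gives $A_i-2A_{i+1}\ge cd_i$. Finally,
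\[
3A_i=2(A_i+A_{i+1})+(A_i-2A_{i+1})\ge cd_i.
\]
Thus $r_i=A_i/A_{i+1}$ eventually stays in a compact subset of $(2,\infty)$.

On $(2,\infty)$ define
\[
\Phi_1(r)=\log\big((r+1)(r-2)\big),\qquad \Phi_2(r)=\log\frac{(r+1)(2r-1)}{r^2}.
\]
Computing $6V_{i+1}/A_{i+1}^2$ from~\eqref{eq:rec} on the two intervals adjacent to $t_{i+1}$, we find
\[
\Phi_1(r_i)=\Phi_2(r_{i+1})+\log(B_i/B_{i+1})+o(1).
\]
The function $\Phi_1$ is a bijection onto $\mathbb R$, and
\[
\Big|\frac{\Phi_2'(r)}{\Phi_1'(r)}\Big|=\frac{(r-2)^2}{r(2r-1)^2}\le\frac18 .
\]
So $\Phi_2\circ\Phi_1^{-1}$ is a contraction of $\mathbb R$, and the recursion without the error term has a unique solution $\bar r_i$ of period two. The finite number $\limsup_i|\Phi_1(r_i)-\Phi_1(\bar r_i)|$ is at most one eighth of itself, so it is zero. Let $r$ and $r'$ be the values of $\bar r_i$ for $\varsigma_i=+1$ and $\varsigma_i=-1$. Since $B_i\tau_i\sim(r_i+1)A_{i+1}$, we obtain $\tau_i/\tau_{i+2}\to rr'=:P>4$.

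\medskip\noindent\textbf{Step 5: The closed formula.}
With $q=B_+/B_-=(1-\mu_*)/\mu_*$, the limits satisfy
\begin{equation}\label{eq:cycle}
(r+1)(r-2)=q\,\frac{(r'+1)(2r'-1)}{r'^2},\qquad
(r'+1)(r'-2)=\frac1q\,\frac{(r+1)(2r-1)}{r^2}.
\end{equation}
Their product gives $P^2(r-2)(r'-2)=(2r-1)(2r'-1)$, that is,
\[
r+r'=\frac{P^2+5P+1}{2(P+1)}.
\]
Put $\chi=P+1/P$, $g=r+1/r$ and $g'=r'+1/r'$. Then
\[
(r+1)(r'+1)(r-2)(r'-2)=\frac{9(\chi+3)}{2(\chi+2)},\qquad
g+g'=\frac{\chi+5}2,\qquad gg'=\chi-2+\frac{(\chi+5)^2}{4(\chi+2)}.
\]
We also have $(r+1)^2(2r-1)(r-2)/r^2=2g^2-g-10$. Therefore~\eqref{eq:cycle} becomes
\[
q=\frac{2(\chi+2)}{9(\chi+3)}\,(2g^2-g-10),\qquad
\frac1q=\frac{2(\chi+2)}{9(\chi+3)}\,(2g'^2-g'-10).
\]
Adding these equations, we conclude that
\[
\frac1{\mu_*(1-\mu_*)}=q+\frac1q+2=\frac{\chi^3+\chi^2-22\chi-58}{9(\chi+3)}+2=\frac{(\chi+1)(\chi^2-4)}{9(\chi+3)}.
\]
This is~\eqref{eq:ratio}, so $P=P(\mu_*)$. \qed

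\end{document}
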